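# Sharp Bounds for Uniformly Stable Algorithms Along a Growing Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound of Bousquet, Klochkov and Zhivotovskiy (2020) for uniformly stable algorithms contains a factor $\log n$. This factor was recently removed, and the worst-case tail at a fixed sample size is now known. We determine what happens when one algorithm is retrained on a growing sample.

First, the factor $\log n$ cannot be removed from a bound that holds for all $n$ at once. We find the worst-case almost sure rate, and show that stability $\gamma_n$ guarantees almost sure generalization if and only if $\gamma_n\log n\to0$. Second, for symmetric algorithms we find the largest probability that the generalization gap exceeds prescribed levels at a prescribed set of sample sizes, up to a constant in the exponent. Third, for these algorithms the known second moment bound holds along the path: the sum of the squared gaps up to time $n$ is at most of order $\sum_{k\le n}(\gamma_k^2+1/k)+\log(1/\delta)$. The last two results are false without symmetry.

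## 1. Introduction

Let $Z_1,Z_2,\dots$ be independent observations with a common law $P$ on a space $\mathcal Z$, and let $S_n=(Z_1,\dots,Z_n)$. A learning algorithm maps every finite sample $S$ to a predictor. We write $h_S(z)\in[0,1]$ for the loss of this predictor at the point $z$. The *generalization gap* after $n$ observations is
$$
\Delta_n=Ph_{S_n}-\frac1n\sum_{i=1}^nh_{S_n}(Z_i),\qquad\text{where } Ph=\int h\,dP .
$$
We use the original definition of Bousquet and Elisseeff (2002). The algorithm is *$(\gamma_n)$-stable* if
$$
\sup_{z}|h_S(z)-h_{S'}(z)|\le\gamma_n \tag{1}
$$
whenever $S$ has $n$ points and $S'$ is obtained by deleting one of them. Replacing a point then changes the loss by at most $2\gamma_n$. The algorithm is *symmetric* if $h_S$ does not depend on the order of the points. Regularized empirical risk minimization and full-batch gradient descent are symmetric.

At a fixed sample size the theory is essentially complete. Improving on Feldman and Vondrák (2018, 2019), Bousquet, Klochkov and Zhivotovskiy (2020) proved that, with probability at least $1-\delta$,
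$$
|\Delta_n|\lesssim\gamma_n\log n\,\log\frac1\delta+\sqrt{\frac{\log(1/\delta)}n}. \tag{2}
$$
They asked whether $\log n$ is needed, since it does not appear in the second moment bound
$$
\mathbb E\Delta_n^2\lesssim\gamma_n^2+\frac1n \tag{3}
$$
of Feldman and Vondrák (2018). Nguyen-Cung and Nguyen (2026a) showed that it is not:
$$
|\Delta_n|\lesssim\gamma_n\log\frac1\delta+\sqrt{\frac{\log(1/\delta)}n}. \tag{4}
$$
Matching lower bounds are due to Liu and Lu (2020) for constant $\delta$, and to Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) for general $\delta$.

These results describe one marginal of the process $(\Delta_n)$. A learner who retrains as data arrive, and who decides from the data when to stop, needs to control the whole path. For a fixed function or a fixed class, uniformity in $n$ only replaces $\log(1/\delta)$ by $\log(1/\delta)+\log\log n$ (Howard et al., 2021; Manole and Ramdas, 2023). The same holds for the example behind the lower bound of Bousquet et al. (2020), which is a quadratic polynomial in a random walk.

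One might therefore expect (4) to come with a law of the iterated logarithm. We show that it does not. The gap of a stable algorithm can fluctuate much faster than an empirical mean, and for symmetric algorithms its large values must be short-lived. Our results are as follows.

- **The logarithm is necessary.** Under a mild regularity condition on $(\gamma_n)$, the worst-case almost sure order of $\Delta_n$ is
$$
\rho_n=1\wedge\left(\gamma_n\log n+\sqrt{\frac{\log(n\gamma_n+\log n)}n}\right). \tag{5}
$$
For $\gamma_n\ge n^{-1/2}$, the bound (2) holds for all $n$ simultaneously, and in this form its factor $\log n$ is optimal. The main example is a single penalized feature selection rule. See Theorems 7, 9 and 10.

- **Joint tails.** Consider symmetric algorithms with stability $\gamma$, a set $I\subset(n,2n]$ of sample sizes, and levels $\varepsilon_k$ above the typical size $\gamma+n^{-1/2}$ of the gap. The largest possible value of $\mathbb P(\Delta_k\ge\varepsilon_k\text{ for all }k\in I)$ is $e^{-\Theta(\mathcal A)}$, where
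$$
\mathcal A=\int_{\mathbb R}\max_{k\in I}\ \varepsilon_k^2\,\mathbf 1\big[|x-k|\le\ell(\varepsilon_k)\big]\,dx,
\qquad \ell(\varepsilon)=n\wedge\frac1{\gamma\varepsilon}. \tag{6}
$$
Thus the exponent is the area of a union of rectangles. The known sharp tail (4) is the case of one rectangle. See Corollary 6 and Theorem 12.

- **A pathwise form of (3).** For every symmetric algorithm, with probability at least $1-\delta$,
$$
\sum_{k\le n}\Delta_k^2\lesssim\sum_{k\le n}\Big(\gamma_k^2+\frac1k\Big)+\log\frac1\delta\qquad\text{for all }n. \tag{7}
$$
For $\gamma_k=k^{-1/2}$ the right side is of order $\log(n/\delta)$. Adding up the optimal moment bounds for each $k$ gives only $\log n\,\log^2(1/\delta)$. See Theorem 4.

## 2. Preliminaries

### 2.1 Notation

The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We write $\ln$ for the natural logarithm and set $\log x=1\vee\ln x$. Sample sizes are always integers. The $L_p$ norm is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. Algorithms are deterministic and measurable.

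An algorithm is *$\gamma$-stable* if (1) holds with $\gamma_n=\gamma$ for all $n$. A sequence $(\gamma_n)$ in $(0,1]$ is *regular* if $\gamma_n$ is nonincreasing and $n\gamma_n$ is nondecreasing.

We write $T(k)$ for a simple random walk. We use the standard binomial estimate
$$
\mathbb P\big(T(k)\ge x\sqrt k\big)\ge ce^{-Cx^2},\qquad 0\le x\le\sqrt k/2. \tag{8}
$$

### 2.2 A fixed sample size

Let $\mathbb E_i$ denote integration over $Z_i$ alone. We quote the following result. It is not used in Theorem 4 or in the constructions.

**Lemma 1** (Nguyen-Cung and Nguyen, 2026a, Theorem 1 and Corollary 1). *Let $p\ge2$.*

*(a) Let $g_1,\dots,g_n$ be functions of $S_n$ with $\mathbb E_ig_i=0$ and $\mathbb E[g_i\mid Z_i]=0$. If changing any $Z_j$, $j\ne i$, changes $g_i$ by at most $\beta$, then $\|\sum_ig_i\|_p\le16pn\beta$.*

*(b) Consider an algorithm on $m$ points whose loss lies in $[0,1]$ and changes by at most $\beta$ when one point is replaced. Its gap satisfies $\|\Delta\|_p\le33p\beta+\sqrt{2p/m}$.*

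By Markov's inequality, part (b) gives
$$
\mathbb P(|\Delta|\ge\varepsilon)\le C\exp\big(-c\min\{\varepsilon/\beta,\ m\varepsilon^2\}\big). \tag{9}
$$

Next we recall the reduction in Lemma 7 of Bousquet et al. (2020). Let $S_n^i$ be $S_n$ with $Z_i$ replaced by an independent copy $Z_i'$, and put
$$
\varphi_i=\mathbb E_{Z_i'}\big[Ph_{S_n^i}-h_{S_n^i}(Z_i)\big].
$$

**Lemma 2.** *We have $|\varphi_i|\le1$, $\mathbb E_i\varphi_i=0$ and $\mathbb E_i\varphi_i^2\le1/4$. Changing $Z_j$, $j\neq i$, changes $\varphi_i$ by at most $4\gamma_n$. Moreover, $|\Delta_n-\frac1n\sum_i\varphi_i|\le4\gamma_n$.*

*Proof.* Given the other coordinates, $-\varphi_i$ is a $[0,1]$-valued function of $Z_i$ minus its mean. This proves the first three claims. The other two hold because one replacement changes both $Ph$ and $h(Z_i)$ by at most $2\gamma_n$. ∎

### 2.3 Products of symmetric functions

The unordered samples form a Markov chain in $n$. We bound functionals of its path by products of operator norms, as is usual for Markov processes (Lezaud, 1998; Wu, 2000).

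**Lemma 3.** *Let $0=n_0<n_1<\dots<n_r$, and let $F_j$ be a bounded symmetric function of $S_{n_j}$. Suppose that every bounded symmetric function $f$ of $S_{n_j}$ satisfies*
$$
\big\|\mathbb E[F_jf\mid S_{n_{j-1}}]\big\|\le\kappa_j\|f\| .
$$
*Then $\mathbb E\prod_jF_j\le\prod_j\kappa_j$.*

*Proof.* Put $f_r=1$ and $f_{j-1}=\mathbb E[F_jf_j\mid S_{n_{j-1}}]$. Each $f_j$ is a bounded symmetric function of $S_{n_j}$, so $\|f_{j-1}\|\le\kappa_j\|f_j\|$. The function $f_0$ is the constant $\mathbb E\prod_jF_j$. ∎

## 3. Upper Bounds

### 3.1 An exponential inequality for the squared gaps

Bousquet et al. (2020, Section 5) derive (3) from the weak correlation of the functions $\varphi_i$. We repeat this computation with an arbitrary symmetric weight. The extra term that appears is a multiple of the squared norm that the weight loses when one observation is integrated out.

**Theorem 4.** *Consider a symmetric $(\gamma_n)$-stable algorithm and put $v_k=256\gamma_k^2+1/k$. For every finite set $I$ of sample sizes,*
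$$
\mathbb E\exp\Big(\frac1{16}\sum_{k\in I}(\Delta_k^2-v_k)\Big)\le1. \tag{10}
$$
*Moreover, with probability at least $1-\delta$,*
$$
\sum_{k\le n}\Delta_k^2\le2\sum_{k\le n}v_k+16\ln\frac1\delta+32\qquad\text{for all }n .
$$

*Proof.* Fix $n$ and a bounded symmetric function $g$ of $S_n$. The operators $D_i=\mathrm{Id}-\mathbb E_i$ are commuting orthogonal projections. By symmetry, $d=\|D_ig\|$ does not depend on $i$. We first show that
$$
\|g\Delta_n\|^2\le v_n\|g\|^2+8d^2. \tag{11}
$$

Put $u_i=(\mathbb E_ig)\varphi_i$. By Lemma 2,
$$
D_iu_i=u_i,\qquad\|u_i\|\le\|g\|/2,\qquad\|g\varphi_i-u_i\|\le d .
$$
Let $j\ne i$. The function $(\mathbb E_j\mathbb E_ig)(\mathbb E_j\varphi_i)$ does not depend on $Z_j$, so
$$
\begin{aligned}
\|D_ju_i\|&\le\|u_i-(\mathbb E_j\mathbb E_ig)(\mathbb E_j\varphi_i)\|\\
&\le\|(\mathbb E_ig)D_j\varphi_i\|+\|(\mathbb E_iD_jg)\mathbb E_j\varphi_i\|\le4\gamma_n\|g\|+d .
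\end{aligned}
$$
It follows that
$$
\mathbb E u_iu_j=\mathbb E(D_iu_i)(D_ju_j)=\mathbb E(D_ju_i)(D_iu_j)\le(4\gamma_n\|g\|+d)^2 .
$$
Adding the diagonal terms gives
$$
\Big\|\frac1n\sum_iu_i\Big\|\le\frac{\|g\|}{2\sqrt n}+4\gamma_n\|g\|+d.
$$
Together with $\|g\varphi_i-u_i\|\le d$ and the last claim of Lemma 2, this yields
$$
\|g\Delta_n\|\le8\gamma_n\|g\|+\frac{\|g\|}{2\sqrt n}+2d .
$$
Now (11) follows from $(x+y+z)^2\le4x^2+4y^2+2z^2$.

By orthogonality and (11),
$$
\|\mathbb E_ng\|^2=\|g\|^2-d^2\le\mathbb E\,g^2\Big(1-\frac{\Delta_n^2-v_n}8\Big)\le\mathbb E\,g^2e^{-(\Delta_n^2-v_n)/8}.
$$
The function $F_n=e^{(\Delta_n^2-v_n)/16}$ is symmetric. Taking $g=F_nf$, we get $\|\mathbb E_n[F_nf]\|\le\|f\|$ for every bounded symmetric $f$. Apply Lemma 3 to the times $1,\dots,\max I$, with the constant function $1$ in place of $F_k$ for $k\notin I$. This proves (10).

For the second claim, let $V_n=\sum_{k\le n}v_k$ and $I_j=\{k:V_k\le16j\}$ for $j\geq1$. By (10), with probability at least $1-\delta e^{-j}$,
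$$
\sum_{k\in I_j}\Delta_k^2\le32j+16\ln(1/\delta).
$$
Take a union bound over $j$, and for a given $n$ use $j=\lceil V_n/16\rceil$. ∎

### 3.2 Joint tails

The gaps at different times share most of their data. Even so, they obey the tail bound that they would obey if each were computed only from the observations that arrived since the preceding time.

**Theorem 5.** *Consider a symmetric $(\gamma_n)$-stable algorithm. For all $0=n_0<n_1<\dots<n_r$ and $\varepsilon_1,\dots,\varepsilon_r>0$,*
$$
\mathbb P\big(|\Delta_{n_j}|\ge\varepsilon_j\text{ for all }j\big)\le\prod_{j=1}^rC\exp\Big(-c\min\Big\{\frac{\varepsilon_j}{\gamma_{n_j}},\ (n_j-n_{j-1})\varepsilon_j^2\Big\}\Big).
$$

*Proof.* Fix $j$ and write $n=n_j$, $m=n_j-n_{j-1}$ and $\varepsilon=\varepsilon_j$. Let
$$
\Delta'=Ph_{S_n}-\frac1m\sum_{i=n-m+1}^nh_{S_n}(Z_i).
$$
The event $\{|\Delta_n|\ge\varepsilon\}$ is contained in the union of $E_1=\{|\Delta'|\ge\varepsilon/2\}$ and $E_2=\{|\Delta'-\Delta_n|\ge\varepsilon/2\}$. Let $f$ be a bounded symmetric function of $S_n$.

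Given $S_{n-m}$, the variable $\Delta'$ is the gap of a stable algorithm on $m$ points. By (9),
$$
\mathbb P(E_1\mid S_{n-m})\le q_1:=Ce^{-c\min\{\varepsilon/\gamma_n,\,m\varepsilon^2\}}.
$$
The conditional Cauchy–Schwarz inequality gives
$$
\big\|\mathbb E[\,|f|\mathbf 1_{E_1}\mid S_{n-m}]\big\|^2\le q_1\|f\|^2 .
$$

For $E_2$, permute $S_n$ uniformly at random. This leaves $f$ and $h_{S_n}$ unchanged and makes the last $m$ points a sample without replacement from $S_n$. By Hoeffding's (1963) inequality for such samples, $E_2$ has probability at most $q_2=2e^{-m\varepsilon^2/2}$ over the permutation. Hence
$$
\big\|\mathbb E[\,|f|\mathbf 1_{E_2}\mid S_{n-m}]\big\|^2\le\mathbb E f^2\mathbf 1_{E_2}\le q_2\|f\|^2 .
$$
Lemma 3 applies with $F_j=\mathbf 1[|\Delta_{n_j}|\ge\varepsilon_j]$ and $\kappa_j=\sqrt{q_1}+\sqrt{q_2}$. ∎

**Corollary 6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $I\subset(n,2n]$ be nonempty, and let*
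$$
C_0(\gamma+n^{-1/2})\le\varepsilon_k\le1/40,\qquad k\in I. \tag{12}
$$
*With $\mathcal A$ as in (6), every symmetric $\gamma$-stable algorithm satisfies*
$$
\mathbb P(|\Delta_k|\ge\varepsilon_k\text{ for all }k\in I)\le e^{-c\mathcal A}.
$$

*Proof.* Put $a(\varepsilon)=\varepsilon^2\ell(\varepsilon)=\min\{n\varepsilon^2,\varepsilon/\gamma\}$. Then $a(\varepsilon/2)\le a(\varepsilon)/2$ and $\ell(\varepsilon)\le\ell(\varepsilon/2)\le2\ell(\varepsilon)$.

Go through $I$ in order of decreasing $\varepsilon_k$. Keep $k$ if no point kept so far lies within distance $\ell(\varepsilon_k)$ of it. Call the resulting set $K$. Since $\ell$ is nonincreasing, each $k\in K$ is at distance more than $\ell(\varepsilon_k)$ from all other points of $K$, and also from $0$. Moreover, $a(\varepsilon_k)\ge C_0$. If $C_0$ is large enough, Theorem 5 applied to $K$ bounds the probability by $\exp(-c\sum_{k\in K}a(\varepsilon_k))$.

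It remains to compare this sum with $\mathcal A$. Assign each $k'\in I$ to some $k\in K$ with $\varepsilon_k\ge\varepsilon_{k'}$ and $|k-k'|\le\ell(\varepsilon_{k'})$. Fix $k\in K$ and $j\ge0$, and consider the points assigned to $k$ with $2^{-j-1}\varepsilon_k<\varepsilon_{k'}\le2^{-j}\varepsilon_k$. Their rectangles lie in one rectangle of height $4^{-j}\varepsilon_k^2$ over $\{x:|x-k|\le4\ell(2^{-j}\varepsilon_k)\}$. Its area is at most $8\cdot2^{-j}a(\varepsilon_k)$. Summing over $j$ and $k$ gives $\mathcal A\le16\sum_{k\in K}a(\varepsilon_k)$. ∎

### 3.3 A bound for all sample sizes

The next bound does not require symmetry. It follows from Lemma 1 and chaining, and is proved in Appendix A.

**Theorem 7.** *Let $(\gamma_n)$ be regular and $\delta\le1/e$. For every $(\gamma_n)$-stable algorithm, with probability at least $1-\delta$,*
$$
|\Delta_n|\lesssim\gamma_n\log\frac n\delta+\sqrt{\frac1n\log\frac{n\gamma_n+\log n}\delta}\qquad\text{for all }n .
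$$

The first term comes from a union bound over every sample size. We now show that this union bound is tight, although consecutive outputs differ by at most $\gamma_n$.

## 4. Lower Bounds

In all examples, an observation $z$ is a sequence of independent uniform signs $z(j)$, called features. The loss has the form
$$
h_S(z)=\frac12-\sum_j\alpha_j(S)z(j),\qquad\sum_j|\alpha_j(S)|\le\frac12 .
$$
This is the loss $|y-\hat y|/2$ of the linear predictor $\hat y=2\sum_j\alpha_jx_j$ with pure noise labels $y\in\{\pm1\}$, where $z(j)=yx_j$. The sums $T_j(k)=\sum_{i\le k}Z_i(j)$ are independent simple random walks, and
$$
\Delta_k=\frac1k\sum_j\alpha_j(S_k)T_j(k). \tag{13}
$$

The idea of producing a large gap from a single extreme feature is taken from the fixed-$n$ construction of Dewasurendra (2026). What we need in addition is control of how such features appear and disappear over time.

Let $\sigma$ be a sequence of at least two scores that is finite or tends to $-\infty$. Define the *lead* of $j$ by
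$$
\lambda_j(\sigma)=\Big(\sigma_j-\max_{j'\ne j}\sigma_{j'}\Big)_+.
$$
At most one lead is nonzero.

**Lemma 8.** *If $\sup_j|\sigma_j-\sigma'_j|\le1$, then $\sum_j|\lambda_j(\sigma)-\lambda_j(\sigma')|\le2$.*

*Proof.* Each lead changes by at most $2$. This settles the claim unless $\lambda_j(\sigma)>0$ and $\lambda_{j'}(\sigma')>0$ for some $j\ne j'$. In that case the sum is at most $(\sigma_j-\sigma_{j'})+(\sigma'_{j'}-\sigma'_j)\le2$. ∎

### 4.1 The logarithm is necessary

Take features $j=1,2,\dots$, set $\gamma_0=\gamma_1$, and define
$$
\sigma_j(S)=\sum_{z\in S}z(j)-\ln j,\qquad\alpha_j(S)=\frac12\wedge\frac{\gamma_{|S|}\,\lambda_j(\sigma(S))}5 . \tag{14}
$$
This rule selects the feature with the best penalized training error and weights it in proportion to its lead. Grünwald and Langford (2007) showed that a logarithmic penalty can fail to prevent overfitting. The scores also form a system of competing particles of the kind studied by Ruzmaikina and Aizenman (2005), although we need none of their results.

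**Theorem 9.** *Let $(\gamma_n)$ be regular. The algorithm (14) is symmetric and $(\gamma_n)$-stable. Almost surely, for all sufficiently large $n$,*
$$
\max_{n<k\le2n}\Delta_k\ge\frac1{50}\,(1\wedge\gamma_n\log n).
$$

*Proof.* **Stability.** Let $S'$ be obtained by deleting a point from a sample $S$ of size $n\ge2$. Every score changes by $1$. The largest score on $S'$ is at most $n-1$ and the second largest is at least $-(n-1)-\ln2$. So the lead on $S'$ is at most $3(n-1)$. Regularity gives $(n-1)(\gamma_{n-1}-\gamma_n)\le\gamma_n$. By Lemma 8,
$$
\sum_j|\alpha_j(S)-\alpha_j(S')|\le\frac{2\gamma_n+3(n-1)(\gamma_{n-1}-\gamma_n)}5\le\gamma_n .
$$
For $n=1$ the second term in the numerator is absent.

**Counting high features.** Let $v=\ln\cosh1>0.43$, so that $M_k=e^{T(k)-vk}$ is a martingale with mean one. For $0\le k\le k'$,
$$
\mathbb E\sqrt{M_kM_{k'}}=\Big(\frac{\cosh(1/2)}{\sqrt{\cosh1}}\Big)^{k'-k}\le e^{-(k'-k)/11}. \tag{15}
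$$
Let $n$ be large, let $d=\lceil44\ln n\rceil$, and consider the grid $G=\{n+d,n+2d,\dots\}\cap(n,2n]$.

Call a feature $j$ *high* at time $k$ if $\sigma_j(S_k)\ge vk$, and *very high* if $\sigma_j(S_k)\ge vk+\frac12\ln n$. For the copy of $M_k$ built from $T_j$, these conditions read $j\le M_k$ and $j\le M_k/\sqrt n$. The walks $T_j$ all have the same law, so summing probabilities over $j$ gives the first three facts below.

1. The expected number of high features at time $k$ is $\mathbb E\lfloor M_k\rfloor\le1$.

2. The expected number of very high features at a time $k\in G$ is
$$
\mathbb E\Big\lfloor\frac{M_k}{\sqrt n}\Big\rfloor\ge\frac{\mathbb E M_k\mathbf 1[M_k\ge\sqrt n]}{2\sqrt n}\ge\frac{1-n^{1/4}\,\mathbb E\sqrt{M_k}}{2\sqrt n}\ge\frac1{3\sqrt n}.
$$
Here we used $\mathbb E\sqrt{M_k}\le e^{-k/11}$, a case of (15).

3. The expected number of features that are high at two or more grid times is at most
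$$
\sum_{k<k'\text{ in }G}\mathbb E(M_k\wedge M_{k'})\le n^2e^{-d/11}\le n^{-2}.
$$

4. Let $p_j$ be the probability that $j$ is high at some grid time. Then $\sum_jp_j\le n$ by fact 1, and $p_j\le\sum_{k\in G}\mathbb P(M_k\ge1)\le ne^{-n/11}$. Thus $\sum_jp_j^2\le n^2e^{-n/11}$.

**Poisson approximation.** Among the features that are high at $k\in G$ and at no other grid time, let $Y_k$ count those that are very high at $k$, and let $X_k$ count the rest. Each feature contributes to at most one of these $2|G|$ counts, and the features are independent.

Feature $j$ contributes with some probability $p_j'\le p_j$. Replace its contribution by a Poisson$(p_j')$ number of independent contributions with the same conditional law. The two versions can be coupled to agree except with probability $p_j^2$ (Le Cam, 1960). Hence the counts are within total variation distance $\sum_jp_j^2$ of independent Poisson variables with the same means.

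By facts 1–3, $\mathbb EX_k+\mathbb EY_k\le1$ and $\mathbb EY_k\ge1/(4\sqrt n)$. In the Poisson model, the events $\{X_k=0,\ Y_k=1\}$ are independent and each has probability at least $1/(4e\sqrt n)$. Therefore, except with probability
$$
\exp\Big(-\frac{|G|}{4e\sqrt n}\Big)+n^2e^{-n/11}+n^{-2}, \tag{16}
$$
there is a time $k\in G$ at which exactly one feature $j$ is high, and this feature is very high.

At this time the lead of $j$ is at least $\frac12\ln n$, and $T_j(k)\ge vk$. Since $\gamma_k\ge\gamma_n/2$, formula (13) gives
$$
\Delta_k\ge v\Big(\frac12\wedge\frac{\gamma_n\ln n}{20}\Big).
$$
As $|G|=\lfloor n/d\rfloor$, the probabilities (16) are summable in $n$. The Borel–Cantelli lemma completes the proof. ∎

The square root term in (5) is attained by algorithms that ignore the values of the observations. Combining the examples gives the following theorem, proved in Appendix B.

**Theorem 10.** *Let $(\gamma_n)$ be regular and let $\rho_n$ be as in (5). Every $(\gamma_n)$-stable algorithm satisfies $\limsup_n|\Delta_n|/\rho_n\le C$ almost surely. For some distribution and some symmetric $(\gamma_n)$-stable algorithm, $\limsup_n\Delta_n/\rho_n\ge c$ almost surely. Furthermore:*

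*(a) $\Delta_n\to0$ almost surely, for all distributions and all $(\gamma_n)$-stable algorithms, if and only if $\gamma_n\log n\to0$.*

*(b) $\Delta_n=O(\sqrt{\log\log n/n})$ almost surely, for all distributions and all $(\gamma_n)$-stable algorithms, if and only if $n\gamma_n\le(\log n)^{O(1)}$.*

### 4.2 The joint tail bound is sharp

The previous example exploits rapid changes of the leading feature. To match Corollary 6 we need a leader that persists. The next lemma shows that keeping the gap above $\varepsilon$ for $\ell(\varepsilon)$ steps costs no more, up to a constant in the exponent, than reaching $\varepsilon$ once. Its proof is in Appendix C.

**Lemma 11.** *Let $\gamma+n^{-1/2}\le\varepsilon\le1/20$, and let $J\subset(n,2n]$ be an interval of length at most $2\ell(\varepsilon)$. There are a distribution and a symmetric $(\gamma/2)$-stable algorithm such that*
$$
\mathbb P(\Delta_k\ge\varepsilon\text{ for all }k\in J)\ge e^{-C\varepsilon^2\ell(\varepsilon)} .
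$$

**Theorem 12.** *Let $I\subset(n,2n]$ be nonempty and let the levels $\varepsilon_k$ satisfy (12). There are a distribution and a symmetric $\gamma$-stable algorithm such that*
$$
\mathbb P(\Delta_k\ge\varepsilon_k\text{ for all }k\in I)\ge e^{-C\mathcal A}.
$$

*Proof.* Round each $\varepsilon_k$ up to a power of two. The levels are now at most $1/20$, and $\mathcal A$ grows by a factor of at most $4$. Put $\tau=2/\gamma$.

**Components.** For each level $\eta$, partition $(n,\infty)$ into the cells $(n+(i-1)\ell(\eta),\,n+i\ell(\eta)]$, $i\ge1$. Call a pair $(\eta,Q)$ *active* if the cell $Q$ contains some $k\in I$ with $\varepsilon_k=\eta$.

For an active pair, let $J$ consist of the sample sizes in $(n,2n]$ within distance $2\tau$ of $Q$. Its length is at most $n\wedge(\ell(\eta)+8/\gamma)\le2\ell(\eta)$. Take the algorithm that Lemma 11 provides for $\eta$ and $J$, and call it a component. Run the components on independent sets of features.

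Let $E$ be the event that every component has gap at least its level throughout its interval. By independence,
$$
\mathbb P(E)\ge\exp\Big(-C\sum_{(\eta,Q)\text{ active}}\eta^2\ell(\eta)\Big).
$$
The active cells of level $\eta$ are disjoint and lie in $U_\eta=\bigcup_{k:\,\varepsilon_k=\eta}[k-\ell(\eta),k+\ell(\eta)]$. The levels are distinct powers of two, so
$$
\sum_{(\eta,Q)\text{ active}}\eta^2\ell(\eta)\le\int\sum_\eta\eta^2\mathbf 1_{U_\eta}(x)\,dx\le\frac43\,\mathcal A .
$$

**Switching between components.** For $s\in\mathbb Z$ let $w_s(k)=(1-|k/\tau-s|)_+$. These weights sum to one.

Let $I_s=\{k\in I:w_s(k)>0\}$. If $I_s$ is empty, put $h^s\equiv1/2$. Otherwise choose $k_s\in I_s$ with the largest level, and let $h^s$ be the component of level $\varepsilon_{k_s}$ whose cell contains $k_s$. Define
$$
h_S=\sum_sw_s(|S|)\,h^s_S .
$$
This algorithm is symmetric. Since $|h^s_S-1/2|\le1/2$, deleting a point from a sample of size $k$ changes $h_S$ by at most
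$$
\frac\gamma2+\frac12\sum_s|w_s(k)-w_s(k-1)|\le\frac\gamma2+\frac1\tau=\gamma .
$$

Suppose that $E$ holds and $k\in I$. If $w_s(k)>0$, then $|k-k_s|<2\tau$, so $k$ lies in the interval of the component $h^s$. The gap of $h^s$ at time $k$ is therefore at least $\varepsilon_{k_s}\ge\varepsilon_k$. The gap is linear in the loss, and hence $\Delta_k\ge\varepsilon_k$. ∎

## 5. Discussions

**How long a stable algorithm can overfit.** Our bounds give an analogue of the Erdős–Rényi (1970) law for longest runs. Let $n$ be large and $C(\gamma+n^{-1/3})\le\varepsilon\le1/40$. Let $L$ be the largest number of consecutive $k\in(n,2n]$ with $|\Delta_k|\ge\varepsilon$. Each of the following holds with probability at least $1-1/n$.

- Every symmetric $\gamma$-stable algorithm has $L\lesssim\varepsilon^{-2}\log n$.
- If $\varepsilon\le c\gamma\log n$, some such algorithm has $L\gtrsim\varepsilon^{-2}\log n$.
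- If $\varepsilon\ge C\gamma\log n$, every such algorithm has $L=0$.

The first and third claims follow from Corollary 6 and a union bound. Indeed, $m$ consecutive times have $\mathcal A\ge m\varepsilon^2$, and a single time has $\mathcal A=2\min\{n\varepsilon^2,\varepsilon/\gamma\}$.

For the second claim, use the construction of Theorem 12 with $I=(n,2n]$ and the constant level $\varepsilon$. The cells have length of order $1/(\gamma\varepsilon)$. The gap is at least $\varepsilon$ on a cell whenever the components of this cell and of its neighbors succeed.

Split the cells into consecutive groups of $r=\lfloor c'\gamma\log n/\varepsilon\rfloor$. Choose $c'$ so that all components of a group succeed with probability at least $n^{-1/4}$, and then choose $c$ so that $r\ge3$. The groups are independent and there are $\gtrsim n^{1/3}/\log n$ of them. So with the required probability some group succeeds, and it gives a run of $r-2$ cells.

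**Optimality of (7).** Use the same construction with $\varepsilon=C_0(\gamma+n^{-1/2})$, assuming that this is at most $1/40$. Then $\varepsilon^2\ell(\varepsilon)\lesssim1$, so each component succeeds with constant probability. Hence
$$
\mathbb E\sum_{n<k\le2n}\Delta_k^2\gtrsim n\gamma^2+1.
$$
For larger $\varepsilon\le 1/40$, Theorem 12 makes this sum at least $n\varepsilon^2$ with probability at least $e^{-Cn\varepsilon^2}$. So both terms in (7) have the right order.

**Symmetry is needed.** Symmetry plays no role in (4), but Theorems 4 and 5 fail without it. Let $\gamma\le1/800$ and $\varepsilon=40\gamma$, and let $n\gamma^2$ be large. Take the algorithm from the second case of Appendix C with $J=\{n+1\}$, and let it read only the first $n+1$ points of its input. A deletion then amounts to at most one replacement, so the new algorithm is $\gamma$-stable.

With constant probability it gives weight $1/2$ to a feature with $T_j(n+1)\ge4\varepsilon n$. By Kolmogorov's inequality, this walk stays above $2\varepsilon n$ until time $2n$ with conditional probability at least $3/4$. Thus $\Delta_k\ge20\gamma$ on all of $(n,2n]$ with constant probability.

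For a symmetric algorithm, (10) bounds this probability by $e^{1-9n\gamma^2}$. The same example with a larger constant ratio $\varepsilon/\gamma$ violates the conclusion of Corollary 6, and hence that of Theorem 5.

**Relation to martingale arguments.** Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023) also use symmetry along a growing sample. They combine a forward and a reverse martingale to bound the risk of an aggregate of the predictors trained on prefixes. Applied to stable algorithms, that method controls signed sums of the gaps, in which positive and negative terms may cancel. Theorem 4 controls their squares.

## 6. Open Questions

Our lower bounds concern the worst stable algorithm. They do not determine the almost sure rate of regularized empirical risk minimization or of gradient methods, which have more structure than (1) records.

The algorithm in Theorem 12 depends on the levels $\varepsilon_k$. We do not know whether one algorithm attains $e^{-C\mathcal A}$ for all choices of levels at once. We have also not determined the worst-case joint tails without symmetry, where Section 5 shows that the answer is different.

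## Appendix A. Proof of Theorem 7

Put $\bar h_n(z)=\mathbb Eh_{S_n}(z)$ and
$$
B_n=P\bar h_n-\frac1n\sum_{i\le n}\bar h_n(Z_i).
$$
Since $S_n^i$ is independent of $Z_i$, we have $\mathbb E[\varphi_i\mid Z_i]=P\bar h_n-\bar h_n(Z_i)$. Apply Lemma 1(a) to $g_i=\varphi_i-\mathbb E[\varphi_i\mid Z_i]$ with $\beta=4\gamma_n$. With Lemma 2, this gives
$$
\|\Delta_n-B_n\|_p\le(64p+4)\gamma_n.
$$
Use Markov's inequality with $p=\ln(4n^2/\delta)$ and sum over $n$. With probability at least $1-\delta/2$,
$$
|\Delta_n-B_n|\lesssim\gamma_n\log(n/\delta)\qquad\text{for all }n .
$$

To bound $B_n$, fix $N=2^j$ with $j\ge0$, and let $\mathcal F=\{\bar h_n:N\le n<2N\}$. By (1), consecutive members of $\mathcal F$ are within $\gamma_N$ of each other in the supremum norm. So $\mathcal F$ is covered by at most $1+N\gamma_N/r$ balls of radius $r$. Put
$$
W_k=\max_{f\in\mathcal F}\Big|\sum_{i\le k}\big(Pf-f(Z_i)\big)\Big| .
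$$
Dudley's entropy bound gives $\mathbb EW_{2N}\lesssim\sqrt{N\log(N\gamma_N)}$. The bounded differences inequality gives $\mathbb Ee^{s(W_{2N}-\mathbb EW_{2N})}\le e^{Ns^2/4}$ for $s>0$. Both are in Boucheron et al. (2013).

The sequence $(W_k)$ is a submartingale, so Doob's inequality yields
$$
\mathbb P\Big(\max_{k\le2N}W_k\ge\mathbb EW_{2N}+u\Big)\le e^{-u^2/N}.
$$
Take $u^2=N\ln(4(j+1)^2/\delta)$ and sum over $j$. The total failure probability is at most $\delta/2$. For $N\le n<2N$ we have $|B_n|\le W_n/n$, $N\gamma_N\le n\gamma_n$ and $j+1\lesssim\log n$. This gives the second term of the theorem. ∎

## Appendix B. Proof of Theorem 10

The upper bound follows from Theorem 7 by letting $n\to\infty$ and then $\delta\to0$. It implies the "if" parts of (a) and (b). The "only if" part of (a) follows from Theorem 9.

**A second example.** Put $\Gamma_n=1+\sum_{k\le n}\gamma_k$ and
$$
\alpha_j(S)=\tfrac12\big(1-|\Gamma_{|S|}-j|\big)_+,\qquad j\ge1 .
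$$
At most two coefficients are nonzero, and they sum to $1/2$. The algorithm is symmetric and $(\gamma_n)$-stable.

On $(n,2n]$ we have $\gamma_k\ge\gamma_n/2$. So times spaced by $\lceil4/\gamma_n\rceil$ use disjoint features, and there are $r\ge1\vee(n\gamma_n/5)$ such times.

Let $x=c'\sqrt{\log(n\gamma_n)}$, with $c'$ a small absolute constant. By (8), at each of these times $k$, all features in use satisfy $T_j(k)\ge x\sqrt k$ with probability at least $c/r$. These $r$ events are independent. By (13),
$$
\mathbb P\Big(\max_{n<k\le2n}\Delta_k\ge c\sqrt{\log(n\gamma_n)/n}\Big)\ge c\qquad\text{for every }n. \tag{17}
$$
Along any infinite sequence of values of $n$, the event in (17) therefore occurs infinitely often with positive probability. If $\log(n\gamma_n)/\log\log n$ is unbounded, this contradicts $\Delta_n=O(\sqrt{\log\log n/n})$. This proves the "only if" part of (b).

**The lower bound on the rate.** For $n\le k\le2n$, regularity shows that $\rho_k$ is at most a constant times the largest of
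$$
1\wedge\gamma_n\log n,\qquad\sqrt{\log(n\gamma_n)/n},\qquad\sqrt{\log\log n/n}.
$$

If the first is the largest for infinitely many $n$, use Theorem 9.

If the second is the largest for infinitely many $n$, then (17) gives $\limsup_n\Delta_n/\rho_n\ge c$ with positive probability. This event is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one.

Otherwise the third is the largest for all large $n$. Take the constant algorithm $h_S(z)=(1-z(1))/2$ and apply the classical law of the iterated logarithm. ∎

## Appendix C. Proof of Lemma 11

Write $\ell=\ell(\varepsilon)$.

**The case $\ell\ge n/2$.** Use the constant algorithm $h_S(z)=(1-z(1))/2$, for which $\Delta_k=T(k)/(2k)$. By (8), $T(n)\ge6\varepsilon n$ with probability at least $ce^{-Cn\varepsilon^2}$. By Kolmogorov's inequality and $n\varepsilon^2\ge1$, the walk then stays above $4\varepsilon n$ until time $2n$ with probability at least $3/4$. On this event $\Delta_k\ge\varepsilon$ for all $k\in(n,2n]$. Since $1\le n\varepsilon^2\le2\varepsilon^2\ell$, the claim follows.

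**The case $\ell<n/2$.** Here $\ell=1/(\gamma\varepsilon)$. Set
$$
t=\varepsilon^2\ell=\frac\varepsilon\gamma\ge1,\qquad b=20\varepsilon\le1,\qquad R=\frac2\gamma,\qquad\theta_0=4\varepsilon n .
$$
Write $J=\{n',\dots,n'+m\}$, with $n'>n$ and $m\le2\ell$. Then $bR=40t$, $b^2m\le800t$ and $n\varepsilon^2\ge2t$.

Let $X^-$ and $X^+$ be the minimum and the maximum of $T(k)$ over $J$. We look for a threshold $\theta$ such that staying above $\theta+R$ throughout $J$ is not much less likely than exceeding $\theta$ once.

Put $\Lambda=\mathbb Ee^{bT(n')}=(\cosh b)^{n'}$. Since $\ln\cosh b\ge2b^2/5$ for $0\le b\le1$, we have $\Lambda\ge e^{2b^2n/5}$. Hence
$$
e^{b\theta_0}=e^{b^2n/5}\le\Lambda e^{-b^2n/5}\le\Lambda e^{-160t}.
$$
The increments after time $n'$ are independent of $T(n')$. Doob's $L_2$ inequality for the submartingale $e^{bT(k)/2}$ gives
$$
\mathbb Ee^{bX^+}\le4\Lambda e^{b^2m/2}\le4\Lambda e^{400t}.
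$$
Jensen's inequality and $\mathbb E\max_{k\le m}|T(k)|\le2\sqrt m$ give
$$
\mathbb Ee^{b(X^--R)}\ge\Lambda e^{-2b\sqrt m-bR}\ge\Lambda e^{-100t}.
$$

Define $q(\theta)=\mathbb P(X^+>\theta)$ and $q'(\theta)=\mathbb P(X^-\ge\theta+R)$. By Fubini's theorem,
$$
\int_{\theta_0}^\infty be^{b\theta}q(\theta)\,d\theta\le4\Lambda e^{400t},
$$
$$
\int_{\theta_0}^\infty be^{b\theta}q'(\theta)\,d\theta\ge\mathbb Ee^{b(X^--R)}-e^{b\theta_0}\ge\tfrac12\Lambda e^{-100t}.
$$
So some $\theta\ge\theta_0$ satisfies $q'(\theta)>\frac18e^{-501t}q(\theta)$. Fix this $\theta$ and write $q,q'$ for the two probabilities. Note that $q\ge q'>0$.

Take $N=\lfloor1/q\rfloor$ features, with scores $\sigma_j(S)=\sum_{z\in S}z(j)$ and one additional score $\sigma_0=0$. Define
$$
\alpha_j(S)=\frac\gamma4\big(R\wedge\lambda_j(\sigma(S))\big),\qquad1\le j\le N .
$$
At most one coefficient is nonzero, and it is at most $1/2$. The algorithm is symmetric, and it is $(\gamma/2)$-stable by Lemma 8.

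Consider the event that one walk is at least $\theta+R$ throughout $J$, while all the others are at most $\theta$ throughout $J$. Since $Nq\ge1/2$ and $(1-q)^{N-1}\ge1/e$, its probability is
$$
Nq'(1-q)^{N-1}\ge\frac{e^{-501t}}{16e}\ge e^{-505t}.
$$
On this event, the leading feature $j$ has $\alpha_j(S_k)=1/2$ and $T_j(k)\ge4\varepsilon n$ for every $k\in J$. Since $k\le2n$, formula (13) gives $\Delta_k\ge\varepsilon$ for all $k\in J$. ∎
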